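\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\Topt}{\overline{T}^*}

\begin{document}
\title{Fundamental Limits of Online Load Balancing in Stochastic Shared-Cache Networks with Arbitrary Two-Cache Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work considers a coded caching network with $\Lambda$ shared caches of equal size, $K$ users, and at least $K$ files. The sets of caches covering the users are drawn independently from a known law, and each user must be attached on arrival to one cache that covers it. For every law under which a user is covered by at most two caches, we determine the optimal average delay within a universal constant factor. The optimum is over all online association policies and all caching schemes, including those with coded placement. It is governed by three explicit features of the law: dense sets of caches, heavy pairs of caches, and a multi-scale structure that we call a funnel. One deterministic polynomial-time policy attains this order for all cache sizes. The same policy is within a constant factor of the best online policy for every monotone symmetric norm of the loads, which makes it instance-optimal for two-choice load balancing on arbitrary weighted graphs. The earlier guarantee on general graphs lost a factor $O(\log\log\Lambda)$, and concerned the maximum load. For users covered by up to $h$ caches, we obtain a factor $O(h^3)$ when distinct coverage sets share at most one cache. For unrestricted laws, approximating the optimal delay within a constant independent of $h$ is NP-hard.
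\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{oded} caching~\cite{man} lets one transmission serve many users who request different files. When the caches sit at helper nodes and are shared, the delivery time depends on how many users each helper serves, and mostly on the busiest helpers. Users appear at random places, so the network can influence these numbers only through its choice among the helpers that cover each user. We ask how small the delay can be made when this choice is made optimally, and when nothing about the coverage is assumed to be uniform.

\subsection{Shared caches under random association}
For a given association profile, the optimal delay under uncoded, association-oblivious placement was found in~\cite{parrinello}; see also~\cite{jin}. Malik, Serbetci, Parrinello and Elia~\cite{malik} averaged this delay over a uniformly random association. For a fixed normalized cache size and $K=\Theta(\Lambda)$, they found that randomness costs a factor $\Theta(\log\Lambda/\log\log\Lambda)$ relative to a balanced network. They also brought load balancing into the problem, by analyzing the least-loaded rule for $h$ uniformly drawn candidate caches and for equally likely disjoint groups of caches. With two uniform candidates the factor drops to $\Theta(\log\log\Lambda)$. For Zipf-distributed candidates they gave an upper bound that uses $h=\Theta(\log\Lambda)$. A later work~\cite{malik2} adapted the cache sizes to non-uniform intensities, with one cache in range of each user.

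These results evaluate a prescribed rule on particular laws. They leave open what the best rule achieves on a general law, and how such a rule can be found.

\subsection{Load balancing with two choices}
A user covered by two caches is a random edge of a graph on the caches. On the complete graph with $K=\Lambda$, the least-loaded rule gives a maximum load of $\Theta(\log\log\Lambda)$, and no online policy does better, although a constant load is possible in hindsight~\cite{abku}. Later works treated larger $K$~\cite{bcsv}, asymmetric choices~\cite{vocking}, non-uniform bins~\cite{wieder}, and nearly regular graphs~\cite{kp}.

The closest work to ours is by Bansal, Prabhu, Singla and Sundaram~\cite{bpss}, who considered uniform edges of an arbitrary known graph. They showed that the least-loaded rule can lose a nearly logarithmic factor. They also gave a policy whose expected maximum load is within $O(\log\log\Lambda)$ of the hindsight optimum. That ratio is the best possible in the worst case. On a given graph, however, it locates the performance of the best \emph{online} policy only up to a factor $\log\log\Lambda$, which is the entire deterioration that remains in~\cite{malik} after load balancing. Removing this factor calls for a converse that uses causality and is tight on every graph. The best online policy has been used as a benchmark in other problems, notably stochastic matching~\cite{ppsw}.

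\subsection{Setting \& problem statement}
A server holds $N\geq K$ independent, uniformly distributed files of equal size, and reaches $K$ users over an error-free broadcast link. Each of $\Lambda$ caches can hold a fraction $\gamma$ of the library, where $t=\Lambda\gamma\in\{1,\dots,\Lambda-1\}$. The caches are filled first, with arbitrary functions of the library.

\paragraph*{User-to-cache association}
Users arrive one at a time. Each has a nonempty \emph{coverage set} $e\subseteq[\Lambda]$, drawn independently from a law $(p_e)$. An \emph{online policy} $\phi$ attaches each user, immediately and permanently, to one cache of its coverage set. The user can read that cache only. A policy knows $K$, the law, and all past arrivals. It may use randomness and unlimited computation. We call $(p_e)$ a \emph{two-cache law} if $p_e=0$ whenever $|e|>2$.

Following~\cite{malik}, $\mathbf V=[v_1,\dots,v_\Lambda]$ lists the numbers of users at the caches, which we call loads, and $\mathbf L=[l_1,\dots,l_\Lambda]$ is its decreasing rearrangement.

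\paragraph*{Delivery phase}
Each user requests one file. Knowing the association and the requests, the server broadcasts a message from which each user recovers its file exactly. The delay is the length of this message in units of files, for the worst request vector.

\subsection{Metric of interest}
We write $\Topt(\gamma)$ for the infimum of the expected delay over all online policies, all placement and delivery schemes, and all file sizes. The uncoded placement of~\cite{man}, with the delivery of~\cite{parrinello,jin}, achieves
\begin{equation}\label{eq:TL}
T(\bL)=\sum_{\lambda=1}^{\Lambda-t}l_\lambda\frac{\binom{\Lambda-\lambda}{t}}{\binom{\Lambda}{t}} .
\end{equation}
We write $\overline T_\phi(\gamma)=E[T(\bL)]$ for its average under a policy $\phi$. The deterioration is $G(\gamma)=\Topt(\gamma)/T_{min}$, where $T_{min}=K(1-\gamma)/(1+t)$. We also use
\begin{equation}
\Top_s(\bV)=l_1+\dots+l_s,\qquad \Gamma_s=\inf_{\phi}E[\Top_s(\bV)],
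\end{equation}
where the infimum is over online policies.

\subsection{Our contribution}
\begin{itemize}
\item In Section~\ref{sec:char}, we characterize $\Topt(\gamma)$ within a universal constant for every two-cache law.
\item In Section~\ref{sec:eff}, we state that for these laws one efficient policy is order-optimal for all monotone symmetric norms at once. Section~\ref{sec:policy} constructs it.
\item In Section~\ref{sec:scaling}, we give a closed form for two independent candidates with arbitrary intensities, for fixed $\gamma$ and $K\geq\Lambda$. For Zipf intensities it has a transition at exponent $1/2$.
\item In Section~\ref{sec:ext}, we extend the guarantee to larger coverage sets that overlap in at most one cache, and prove a hardness result for unrestricted laws.
\end{itemize}
Our constants are large, and we have not tried to reduce them. The case of unrestricted laws with a fixed $h\geq3$ remains open.

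\subsection{Notations}
Logarithms have base $2$, $[n]=\{1,\dots,n\}$, and $x_+=\max(x,0)$. The parameter $s$ is an integer in $[\min(K,\Lambda)]$ unless stated otherwise. The \emph{intensity} of a coverage set $e$ is $\mu_e=Kp_e$. For caches $i\neq i'$ and a set $B$ of caches, we put
\begin{equation}
\mu(i,B)=\sum_{e:\ i\in e\subseteq B\cup\{i\}}\mu_e,\qquad
w_{ii'}=\sum_{e\supseteq\{i,i'\}}\mu_e .
\end{equation}
Thus $\mu(i,B)$ is the expected number of users covered by $i$ that have no alternative outside $B$. The $r$-th largest of the $\binom{\Lambda}{2}$ pair weights $w_{ii'}$ is $w_{(r)}$, and $w_{(r)}=0$ for $r>\binom{\Lambda}{2}$.

\section{Main Results}
\subsection{Characterization of the optimal average delay}\label{sec:char}
We first describe a structure that forces load to build up over several rounds.

\begin{definition}
A \emph{$(k,s)$-funnel} consists of a set $A$ of caches, possibly empty sets $B_1,\dots,B_k\subseteq[\Lambda]\setminus A$, and numbers $q_1,\dots,q_k\in(0,1]$, such that for every $r\in[k]$,
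\begin{equation}\label{eq:funnel}
\mu(i,B_r)\geq kq_r\ \text{ for all } i\in A,\qquad
\max(|B_r|,s)\leq16^{-k}|A|\,q_1\cdots q_r .
\end{equation}
\end{definition}

Informally, in the $r$-th of $k$ rounds, a fraction of about $q_r$ of the busiest caches of $A$ see a user whose alternatives lie in $B_r$. The set $B_r$ is too small to take these users.

\begin{definition}
An integer $k\geq1$ is \emph{admissible for $s$} if the following hold.
\begin{itemize}
\item[] \emph{(A1)} Every set $U$ of at least $s$ caches satisfies $\frac1{|U|}\sum_{i\in U}\mu(i,U)\leq k\,(s/|U|)^{2^{-k}}$.
\item[] \emph{(A2)} Every $r\geq s$ satisfies $w_{(r)}\leq k\,(s/r)^{1/k}$.
\item[] \emph{(A3)} There is no $(k,s)$-funnel.
\end{itemize}
The smallest admissible integer is denoted by $\kappa(s)$.
\end{definition}

The integer $\bar k=2(K+\Lambda)$ is always admissible. Indeed, for this value the left sides of (A1) and (A2) are at most $K$ and the right sides are at least $\bar k/2$, while a funnel would give $K\geq\sum_{i\in A}\mu(i,B_1)\geq\bar k16^{\bar k}$.

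\begin{theorem}\label{th:main}
There are universal constants $c,C>0$ with the following property. For every two-cache law, all $\Lambda$ and $K\leq N$, and every $\gamma\in\{\frac1\Lambda,\dots,\frac{\Lambda-1}{\Lambda}\}$,
\begin{equation}\label{eq:main}
c\,(1-\gamma)\,s\,\kappa(s)\ \leq\ \Topt(\gamma)\ \leq\ \overline T_{\hat\phi}(\gamma)\ \leq\ C\,(1-\gamma)\,s\,\kappa(s),
\end{equation}
where $s=\min(\lceil1/\gamma\rceil,K)$ and $\hat\phi$ is the policy of Section~\ref{sec:policy}.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:thms}.
\end{proof}

Three examples with $K=\Lambda$, bounded $s$, and a uniform law on the edges of a graph illustrate the conditions.
\begin{itemize}
\item On the complete graph, (A1) fails until $k$ has order $\log\log\Lambda$.
\item On a perfect matching, (A2) fails until $k$ has order $\log\Lambda/\log\log\Lambda$.
\item On a complete bipartite graph with $\sqrt\Lambda$ caches on one side, an example from~\cite{kp}, (A3) fails until $k$ has order $\log\Lambda/\log\log\Lambda$.
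\end{itemize}
By Theorem~\ref{th:main}, these three mechanisms account for the order of the delay in every two-cache network.

\subsection{A computationally efficient order-optimal policy}\label{sec:eff}
The conditions defining $\kappa(s)$ range over exponentially many sets, but the policy does not need to check them. Below, polynomial time means polynomial in $\Lambda$, $K$, and the length of an explicit rational description of the law.

\begin{theorem}\label{th:norms}
The policy $\hat\phi$ is deterministic, runs in polynomial time, and does not depend on $\gamma$. There is a universal constant $C$ such that, for every two-cache law, every online policy $\phi$, and every monotone symmetric norm $\|\cdot\|$ on $\mathbb R^\Lambda$,
\begin{equation}\label{eq:norms}
E_{\hat\phi}\|\bV\|\leq C\,E_{\phi}\|\bV\| .
\end{equation}
For these laws, $\Topt(\gamma)$ can also be computed within a universal constant factor in deterministic polynomial time.
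\end{theorem}
\begin{proof}
See Appendix~\ref{ap:thms}.
\end{proof}

The competitor $\phi$ in~\eqref{eq:norms} may be designed for the particular norm. For the maximum norm, the theorem gives a constant-factor approximation of the optimal online policy for graph balancing with independent arrivals from any known law.

\subsection{Scaling laws for non-uniform intensities}\label{sec:scaling}
We now apply Theorem~\ref{th:main} to the non-uniform model of~\cite[Section V]{malik}, with two candidates per user.

\begin{corollary}\label{cor}
Suppose that each user is covered by two independent, possibly equal, draws from a distribution $\pi_1\geq\dots\geq\pi_\Lambda$ on the caches. For fixed $\gamma$, $K\geq\Lambda$, and large $\Lambda$,
\begin{equation}\label{eq:prod}
\Topt(\gamma)=\Theta\Big(K\max_{\lambda}\lambda\pi_\lambda^2+\log\log\Lambda\Big),
\end{equation}
with constants that depend only on $\gamma$. In particular, if $\pi_\lambda\propto\lambda^{-\alpha}$ for a fixed $\alpha\geq0$, then
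\begin{equation}\label{eq:zipf}
G(\gamma)=\begin{cases}
\Theta\big(1+\frac{\Lambda}{K}\log\log\Lambda\big)&\alpha\leq1/2\\
\Theta(\Lambda^{2\alpha-1})&1/2<\alpha<1\\
\Theta(\Lambda/\log^2\Lambda)&\alpha=1\\
\Theta(\Lambda)&\alpha>1 .
\end{cases}
\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:cor}.
\end{proof}

Without load balancing, the deterioration is $\Omega(\Lambda^\alpha)$ for $\alpha<1$~\cite{malik}. Two candidates therefore remove the whole effect of the skew, up to constants, exactly when $\alpha\leq1/2$.

\subsection{Relation to the state of the art}
Table~\ref{tab} compares the guarantees. Several ingredients of our proofs have earlier sources. Funnels build on the \emph{log-skewness} of~\cite{bpss}. That parameter measures the most unbalanced bipartite subgraph and bounds the hindsight optimum, whereas a funnel adds up imbalances at different scales that act on the same caches. Thresholds at doubly exponential scales also appear in~\cite{bpss}. The squaring argument that we use for (A1) follows the lower bounds of~\cite{abku,vocking}. Passing from the sums $\Top_s$ to all symmetric norms by majorization is standard; see~\cite{cs}. The new step is the procedure of Section~\ref{sec:heights}, which produces a good policy unless the law contains a structure that defeats every online policy.

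\begin{table}[h]
\centering
\caption{Guarantees for two-choice association.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
 & Coverage law & Objective & Guarantee\\ \hline
\cite{malik} & uniform pairs, or equal disjoint groups & delay, fixed $\gamma$ & order of the least-loaded rule\\ \hline
\cite{bpss} & uniform edge of any graph & maximum load & $O(\log\log\Lambda)\times$ hindsight optimum\\ \hline
This work & any two-cache law & delay; monotone symmetric norms & $O(1)\times$ online optimum\\ \hline
\end{tabular}
\end{table}

\begin{remark}
Knowledge of the law matters. When it is unknown, an online policy can be forced to a maximum load of $\Omega(\sqrt{\log\Lambda})$ while the hindsight optimum is constant~\cite{unknown}.
\end{remark}

\section{The Cache Load Balancing Policy}\label{sec:policy}
The construction applies to coverage sets of any size. Its basic unit is a \emph{layer} with parameters $(k,s)$, which accepts $O(k)$ users per cache and rejects $O(ks)$ users on average. Within a layer every cache has a height, and a user is sent to its highest cache. A cache descends as it accepts users, so that fewer users are sent to it. Low heights are rationed: only $O(s2^m)$ caches may start at height $m$ or below.

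\subsection{The descent schedule of a cache}
Fix $k$ and $s$. Given integer \emph{base heights} $\beta_1,\dots,\beta_\Lambda\geq0$, let $\beta(e)=\max_{i\in e}\beta_i$, with $\beta(\emptyset)=0$, and define
\begin{equation}
U_x=\{i:\beta_i\leq x\},\qquad
u_i(x)=\sum_{e\ni i}\mu_e\,8^{-(\beta(e\setminus\{i\})-x)_+}.
\end{equation}
The quantity $u_i(x)$ estimates the traffic that cache $i$ would face at height $x$. It is nondecreasing in $x$, it does not depend on $\beta_i$, and it can only grow when base heights are lowered.

For an integer $m\geq1$, put
\begin{equation}
g_0=\max(1,\lfloor2^{-k}m\rfloor),\qquad g_j=2^jg_0,\qquad \rho_j=64k\,2^{-g_j},
\end{equation}
and let $J$ be the least $j\geq0$ with $g_j\geq m/(4k)$. Since $g_k\geq m/2$ and $2^k\geq2k$, we have
\begin{equation}\label{eq:g}
J\leq k,\qquad g_j\leq1+\frac{m}{2k}\quad\text{for }0\leq j\leq J.
\end{equation}
For a cache $i$ and $0\leq j\leq J$, let $x_j$ be the largest $x\in[m]$ with $u_i(x)\leq\rho_j/2$, or $0$ if there is none. Put $x_{J+1}=0$ and $d_j=m-x_j$. The dependence on $i$ and $m$ is left implicit. Note that $x_0\geq x_1\geq\dots\geq x_{J+1}$.

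We say that cache $i$ \emph{passes at $m$} if the following three tests hold, and that it \emph{fails at $m$} otherwise.
\begin{itemize}
\item[] (T1) $u_i(m)\leq\rho_0/2$, so that $x_0=m$.
\item[] (T2) $w_{ii'}\leq k2^{-\lfloor m/k\rfloor}$ for every $i'\neq i$.
\item[] (T3) $\sum_{j=1}^Jd_j/g_j\leq15k$.
\end{itemize}

\subsection{Choosing the base heights}\label{sec:heights}
Start with $\beta_i=\lceil\log\Lambda\rceil$ for all $i$. As long as some cache $i$ has $\beta_i\geq1$ and fails at $\beta_i$, lower the base height of the first such cache by one. This stops after at most $\Lambda\lceil\log\Lambda\rceil$ steps. We call $(k,s)$ \emph{successful} if the final heights satisfy
\begin{equation}\label{eq:success}
|U_m|\leq16s2^m\quad\text{and}\quad\sum_{e\subseteq U_m}\mu_e\leq16ks2^m\qquad\text{for all }m\geq0 .
\end{equation}
Only the values $m\leq\lceil\log\Lambda\rceil$ need to be checked.

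\begin{lemma}\label{le:success}
If $k$ is admissible for $s$, then $(k,s)$ is successful.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:success}.
\end{proof}

\subsection{Running one layer}
Let $(k,s)$ be successful. A cache with $\beta_i=0$ stays at height $0$. A cache with $\beta_i=m\geq1$ goes through phases $0,\dots,J$. In phase $j$ it has height $x_j$, and it leaves that phase after accepting
\begin{equation}
y_j=\lceil3d_{j+1}/g_j\rceil+400k\cdot\mathbf 1[j=0]
\end{equation}
users in it. Phases with $y_j=0$ are skipped. After phase $J$ the height is $0$.

The \emph{target} of a coverage set is its member of greatest current height, with ties broken by index. The \emph{inflow} of a cache is the total intensity of the sets that currently target it. An arriving user is treated as follows.
\begin{enumerate}
\item If its target has height $0$, it is rejected.
\item Otherwise, if its target is in phase $j$ and has inflow above $\rho_j$, it is rejected.
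\item Otherwise, its target accepts it.
\end{enumerate}

We analyze this rule in the \emph{Poisson model}, in which the users with coverage set $e$ arrive during $[0,1]$ as a Poisson process of rate $\mu_e$, independently for different $e$. The rule itself makes no use of arrival times.

\begin{lemma}\label{le:layer}
In a successful layer, no cache accepts more than $504k$ users. In the Poisson model, the number of rejected users is the sum of a Poisson variable of mean at most $16ks$ and a nonnegative variable of mean at most $s$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:layer}.
\end{proof}

\subsection{Combining the layers}
For each integer $b\geq0$, consider the successful pairs $(k,s)$ with $2^b\leq k<2^{b+1}$ and $k\leq\bar k$. If there are any, let $(k_b,s_b)$ be one with the smallest $s$. The policy $\hat\phi$ simulates each of these layers on the entire sequence of users, with separate counters. It attaches a user to the cache chosen by the accepting layer with the smallest $b$. If all layers reject the user, it takes the first cache in the coverage set.

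Let $\hat\kappa(s)$ be the least $k$ for which $(k,s)$ is successful. By Lemma~\ref{le:success}, $\hat\kappa(s)\leq\kappa(s)\leq\bar k$. Both $\hat\kappa$ and $\hat\phi$ can be computed in polynomial time with rational arithmetic.

\begin{prop}\label{pr:ach}
For every law, under $\hat\phi$, the variable $Y=\max_s\frac{\Top_s(\bV)}{s\hat\kappa(s)}$ satisfies $E[Y]\leq4160$.
\end{prop}
\begin{proof}
See Appendix~\ref{ap:ach}.
\end{proof}

\section{Extension to Larger Coverage Sets}\label{sec:ext}
We now allow coverage sets of size at most $h$, where $h\geq2$.

\subsection{Analytical bounds}
Given the $K$ users, choose at most $s$ pairs of caches so as to maximize the number of users whose coverage set contains a chosen pair. Let $\Pi_s$ be the expectation of this maximum. The following converse is also the one behind Theorems~\ref{th:main} and~\ref{th:norms}.

\begin{prop}\label{pr:conv}
If all coverage sets have size at most $h$, then $s\kappa(s)\leq128h^2(\Gamma_s+\Pi_s)$.
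\end{prop}
\begin{proof}
See Appendix~\ref{ap:conv}.
\end{proof}

\begin{theorem}\label{th:h}
Suppose that all coverage sets have size at most $h$, and let $s=\min(\lceil1/\gamma\rceil,K)$. For a universal constant $C$,
\begin{equation}\label{eq:h}
\overline T_{\hat\phi}(\gamma)\leq Ch^2\big(\Topt(\gamma)+(1-\gamma)\Pi_s\big).
\end{equation}
If, in addition, any two distinct coverage sets of positive probability share at most one cache, then~\eqref{eq:main} holds with $c/h^3$ in place of $c$, and~\eqref{eq:norms} holds with $Ch^3$ in place of $C$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:thms}.
\end{proof}

The additional condition holds for the disjoint groups of~\cite{malik}, with arbitrary group intensities.

\subsection{Hardness for unrestricted coverage}
Unless $\mathrm P=\mathrm{NP}$, no efficiently computable expression gives the optimal delay within a constant that is independent of $h$.

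\begin{theorem}\label{th:hard}
For every constant $C$ there is an $h$ such that approximating $\Topt(1/2)$ within a factor $C$ is NP-hard for laws with coverage sets of size at most $h$. This holds with the law listed explicitly and with $\Lambda$ and $K=N$ given in unary.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:hard}.
\end{proof}

\section{Conclusions}
When each user is within range of at most two caches and the coverage law is known, the optimal delay of a stochastic shared-cache network is determined, up to universal constants, by dense sets, heavy pairs and funnels. The standard uncoded placement suffices to attain it, together with one association policy that does not need to know the cache size.

Two questions remain. The first is whether the term $\Pi_s$ can be removed from~\eqref{eq:h} for each fixed $h\geq3$, possibly with a different efficient policy. The second is how far the constants can be lowered.

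\appendix
Two elementary facts are used repeatedly. If $X$ is Poisson, or a sum of independent Bernoulli variables, then Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
P\big[X<E[X]/2\big]\leq4/E[X].
\end{equation}
Also, if $\Top_s(\bV)\leq\theta s$, then fewer than $s$ caches have load above $\theta$, and
\begin{equation}\label{eq:cap}
\sum_{i\in U}v_i\leq\theta\max(|U|,s)\qquad\text{for every }U\subseteq[\Lambda].
\end{equation}

\subsection{Proof of Lemma~\ref{le:success}}\label{ap:success}
Let $k$ be admissible, and put $\epsilon=2^{-k}$. For every set $U$ and every real $S\geq\max(|U|,s)$,
\begin{equation}\label{eq:A1}
\sum_{i\in U}\mu(i,U)\leq kS(s/S)^\epsilon .
\end{equation}
This follows from (A1), after enlarging $U$ to size $s$ if needed, because the right side increases with $S$. The main step is the following claim.

\emph{Claim. If the base heights satisfy $|U_x|\leq16s2^x$ for all $x\geq0$, then for every $m\geq1$, fewer than $6s2^m$ caches fail at $m$.}

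We show that fewer than $2s2^m$ caches fall in each of three cases.

\paragraph*{Caches that violate (T1)}
Suppose that $A$ is a set of $2s2^m$ such caches. We have $u_i(m)\leq\sum_{z\geq0}8^{-z}\mu(i,U_{m+z})$. Apply~\eqref{eq:A1} to $A\cup U_{m+z}$ with $S=18s2^{m+z}$. Since $g_0\leq\epsilon m+1$, we obtain
\[
\sum_{i\in A}u_i(m)\leq\sum_{z\geq0}8^{-z}\,18ks2^{m+z}\,2^{-\epsilon m}
=24ks2^m2^{-\epsilon m}\leq48ks2^m2^{-g_0}.
\]
On the other hand, each term on the left exceeds $32k2^{-g_0}$, so the sum exceeds $64ks2^m2^{-g_0}$. This is a contradiction.

\paragraph*{Caches that violate (T2)}
By (A2) with $r=s2^m$, fewer than $s2^m$ pairs have weight above $k2^{-m/k}$. These pairs contain fewer than $2s2^m$ caches.

\paragraph*{Caches that satisfy (T1) and violate (T3)}
We show that $2s2^m$ such caches would yield a funnel. Fix one of them, $i$. First, for $j\in[J]$ and every integer $z$ with $0\leq z\leq d_j-2g_j$,
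\begin{equation}\label{eq:forced}
\mu(i,U_{m-z})\geq k2^{-g_j}.
\end{equation}
To see this, put $y=x_j+1+g_j$, so that $y\leq m-z\leq m$. Split the sum defining $u_i(x_j+1)$ according to whether $\beta(e\setminus\{i\})\leq y$. The maximality of $x_j$, and the bound $u_i(y)\leq u_i(m)\leq16k$ from (T1), give
\[
32k2^{-g_j}<u_i(x_j+1)\leq\mu(i,U_y)+8^{-g_j}u_i(y)\leq\mu(i,U_{m-z})+16k2^{-g_j}.
\]
This proves~\eqref{eq:forced}.

Next set $P_0=0$. For $j=1,\dots,J$, let $n_j$ be the largest nonnegative integer with
\[
10k+P_{j-1}+n_jg_j\leq d_j-2g_j,
\]
or $0$ if there is none, and set $P_j=P_{j-1}+n_jg_j$. In either case $d_j<P_j+3g_j+10k$. Since the $g_j$ double, we have $\sum_{j=1}^JP_j/g_j\leq2\sum_jn_j$ and $\sum_{j=1}^J1/g_j\leq1$. Together with $J\leq k$, this gives
\[
15k<\sum_{j=1}^J\frac{d_j}{g_j}\leq2\sum_{j=1}^Jn_j+13k ,
\]
and hence $\sum_jn_j>k$.

List each $g_j$ exactly $n_j$ times, in increasing order, and let $f_1,\dots,f_k$ be the first $k$ entries. Put
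\[
z_r=10k+f_1+\dots+f_r,\qquad q_r=2^{-f_r},\qquad B_r=U_{m-z_r}.
\]
If $f_r=g_j$, then $z_r\leq d_j-2g_j\leq m$. Thus $B_r$ is defined, and~\eqref{eq:forced} gives $\mu(i,B_r)\geq kq_r$. Moreover,
\begin{equation}\label{eq:Br}
\max(|B_r|,s)\leq16s2^{m-z_r}=16s2^{m-10k}q_1\cdots q_r .
\end{equation}

The sequence $(f_r)$ depends on $i$. It is nondecreasing, has length $k$, and takes values in $\{g_1,\dots,g_J\}$, so there are at most $\binom{2k-1}{k}\leq4^k$ possibilities. Among $2s2^m$ caches, at least $2s2^{m-2k}$ therefore share one sequence. The corresponding sets $B_r$ all lie in $B_1$, and $|B_1|\leq s2^{m-2k}$ by~\eqref{eq:Br}. Removing $B_1$ from these caches leaves a set $A$ with $|A|\geq s2^{m-2k}$. Since $16s2^{m-10k}\leq16^{-k}|A|$, we have a $(k,s)$-funnel, contrary to (A3). This proves the claim.

\paragraph*{Completing the proof}
The bounds $|U_x|\leq16s2^x$ hold at the start of the procedure. Lowering base heights can only increase $u_i$ and the $d_j$, and it does not affect (T2). Hence a cache that once fails at $m$ fails at $m$ from then on.

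Suppose that the bounds hold just before cache $i$ is lowered from $m$ to $m-1$. Only the set $U_{m-1}$ changes in this step. Each of its members was lowered from $m$ earlier, so all caches of $U_{m-1}\cup\{i\}$ currently fail at $m$. By the claim there are fewer than $6s2^m\leq16s2^{m-1}$ of them. The size bounds therefore hold throughout. The second part of~\eqref{eq:success} follows from~\eqref{eq:A1} with $S=16s2^m$.

\subsection{Proof of Lemma~\ref{le:layer}}\label{ap:layer}
A cache with base height $m\geq1$ passes at $m$. By (T3) and~\eqref{eq:g}, it accepts at most
\[
\sum_{j=0}^Jy_j\leq400k+\sum_{j=1}^J\Big(\frac{6d_j}{g_j}+1\Big)+\frac{3m}{g_J}+1\leq400k+91k+12k+1\leq504k
\]
users. It remains to count the rejections.

\paragraph*{Domination by independent processes}
In the Poisson model, the acceptance counters form a continuous-time Markov chain. By the second rule, a counter in phase $j$ increases at rate at most $\rho_j$, whatever the other counters are.

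Give each cache, for each value of its counter in a phase $j$, an independent Poisson clock of rate $\rho_j$. The chain can be realized by letting a counter increase, with the appropriate state-dependent probability, when the clock of its current value rings. Let a second counter for each cache increase at every ring of the clock of its own current value. The second counters are independent pure birth processes. None is ever overtaken by the corresponding first counter, since the two use the same clock whenever they are equal.

Let $H_i$ be the height associated with the second counter of cache $i$ at time $1$, with $H_i=0$ if $\beta_i=0$. The $H_i$ are independent, and the height of cache $i$ is at least $H_i$ throughout $[0,1]$.

The probability that a pure birth process makes $\ell$ jumps by time $1$ is at most the product of its first $\ell$ rates divided by $\ell!$. Completing phases $0,\dots,j$ takes $\ell\geq400k$ jumps, and so has probability at most
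\[
\frac{(64k)^\ell}{\ell!}\,2^{-g_jy_j}\leq\Big(\frac{64\mathrm ek}{\ell}\Big)^\ell8^{-d_{j+1}}\leq\eta\,8^{-d_{j+1}},\qquad\text{where }\eta=2^{-400k}.
\]
For $0\leq x<\beta_i$, apply this to the first $j$ with $x_{j+1}\leq x$. We obtain
\begin{equation}\label{eq:tail}
P[H_i\leq x]\leq\eta\,8^{-(\beta_i-x)}.
\end{equation}
The expected number of rejections is the expected time integral of the intensity being rejected. We bound that intensity, at all times, by a function of the $H_i$.

\paragraph*{Rejections by the first rule}
Users with $e\subseteq U_0$ are always rejected. Their number is Poisson, with mean at most $16ks$ by~\eqref{eq:success}. A set $e$ with $\beta(e)=m\geq1$ is rejected by this rule only if a fixed member $i$ of base height $m$ has $H_i=0$. By~\eqref{eq:success} and~\eqref{eq:tail}, such sets contribute at most
\begin{equation}\label{eq:rej1}
\sum_{m\geq1}16ks2^m\,\eta8^{-m}\leq6ks\eta .
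\end{equation}

\paragraph*{Rejections by the second rule}
Fix a cache $i$ of base height $m\geq1$ and a phase $j$ with $x=x_j\geq1$, and write $\rho=\rho_j$. For each $e\ni i$ with $\beta(e\setminus\{i\})>x$, choose a member $a(e)$ of $e\setminus\{i\}$ with the gre\-at\-est base height. Summing over these sets, define
\[
D=\sum_e\mu_e\,\mathbf 1[H_{a(e)}\leq x].
\]
If a set targets $i$ during phase $j$, then all its members have height at most $x$. The inflow of $i$ in this phase is therefore at most
\[
\mu(i,U_x)+D\leq u_i(x)+D\leq\rho/2+D .
\]
Consequently the intensity rejected at $i$ in this phase is at most $2D\,\mathbf 1[D>\rho/2]$.

By~\eqref{eq:tail}, $E[D]\leq\eta u_i(x)\leq\eta\rho/2$. Grouping the sets by $a(e)$ writes $D$ as a sum of independent weighted Bernoulli variables. By (T2), each weight is at most $w=2k2^{-m/k}$. From~\eqref{eq:g},
\[
\frac{\rho}{4w}\geq4\cdot2^{m/(2k)}\geq\max\Big(1,\frac{2m}{k}\Big).
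\]
The Chernoff bound for independent summands in $[0,w]$ now gives
\[
P[D\geq\rho/4]\leq(2\mathrm e\eta)^{\rho/(4w)}\leq8^{-m}.
\]
If $D>\rho/2$, then $D$ still exceeds $\rho/4$ when any one summand is removed. Each summand is independent of the others, so
\[
E\big[2D\,\mathbf 1[D>\rho/2]\big]\leq2E[D]\,P[D\geq\rho/4]\leq\eta\rho8^{-m}\leq32k\eta8^{-m}.
\]
There are at most $16s2^m$ caches of base height $m$, each with at most $k+1$ phases. The second rule thus contributes at most
\begin{equation}\label{eq:rej2}
\sum_{m\geq1}16s2^m(k+1)\,32k\eta8^{-m}\leq171k(k+1)s\eta .
\end{equation}
The sum of~\eqref{eq:rej1} and~\eqref{eq:rej2} is at most $s$, which proves the lemma.

\subsection{Proof of Proposition~\ref{pr:ach}}\label{ap:ach}
Consider first the Poisson model. Let $R_b$ be the number of users rejected by layer $b$, and put $Y_0=\max_bR_b/(k_bs_b)$. Write $R_b=X_b+X_b'$ as in Lemma~\ref{le:layer}, with $X_b$ Poisson. Then $E|X_b-E[X_b]|\leq4\sqrt{k_bs_b}$, and therefore
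\[
E[Y_0]\leq16+\sum_b\frac{4\sqrt{k_bs_b}+s_b}{k_bs_b}\leq16+\sum_{b\geq0}\big(4\cdot2^{-b/2}+2^{-b}\big)\leq32 .
\]
Fix $s$, and let $k=\hat\kappa(s)$ and $b=\lfloor\log k\rfloor$. Layer $b$ exists, with $s_b\leq s$ and $k_b\leq2k$. The layers up to $b$ together place at most $504\cdot2^{b+2}\leq2016k$ users at any cache. Every other user was rejected by layer $b$. Hence, simultaneously for all $s$,
\[
\Top_s(\bV)\leq2016ks+R_b\leq(2016+2Y_0)\,s\hat\kappa(s),
\]
so that $E[Y]\leq2080$ in the Poisson model.

In that model the number of users is Poisson with integer mean $K$. It is at least $K$ with probability at least $1/2$, and it is independent of the sequence of coverage sets. Since $Y$ can only grow as users arrive, its mean after exactly $K$ users is at most $4160$.

\subsection{Proof of Proposition~\ref{pr:conv}}\label{ap:conv}
Since $s\leq K$, we always have $\Top_s(\bV)\geq s$. The statement is therefore immediate if $\kappa(s)\leq8h^2$. Otherwise $k=\kappa(s)-1\geq8h^2$ is not admissible, and $k\geq\kappa(s)/2$.

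Take any online policy for $K$ users, and run it in the Poisson model, restarting it after every $K$ users. The expected number of runs is at most $2$. Both $\Top_s$ and the count defining $\Pi_s$ are monotone and subadditive, so their expectations at most double. It suffices to show that in the Poisson model one of these two expectations is at least $ks/(32h^2)$.

We will divide $[0,1]$ into rounds. The arrivals in a round are independent of everything that precedes it, including the decisions of the policy.

\paragraph*{The case where (A1) fails}
Let $U$ violate (A1), and put $X=|U|/s$, $\epsilon=2^{-k}$ and $\theta=\lfloor k/(8h)\rfloor$. The sets contained in $U$ have total intensity above $(k/h)|U|X^{-\epsilon}$. We show that $\Top_s(\bV)>\theta s$ with probability at least $1/2$. This is enough because $\theta\geq k/(16h)$.

If $X^\epsilon\leq2$, the number of users with $e\subseteq U$ has mean above $4\theta|U|\geq8$. The assertion then follows from~\eqref{eq:cheb} and~\eqref{eq:cap}.

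Suppose that $X^\epsilon>2$. Use $R=h\theta+1\leq k/4$ rounds of equal length, and put
\[
\Delta=X^{2^{-k/2}}>2^{2^{k/2}}\geq4k^3,\qquad\delta_0=1/\Delta,\qquad\delta_{r+1}=\delta_r^2/\Delta .
\]
For $r\leq R$ we have $\delta_r=\Delta^{1-2^{r+1}}\geq X^{-1/2}$, and hence $\delta_r|U|\geq s\Delta$. As long as $\Top_s\leq\theta s$, we seek after round $r$ a family $\mathcal F_r$ of subsets of $U$ with
\begin{equation}\label{eq:F}
\sum_{e\in\mathcal F_r}\mu_e\geq\delta_r|U|,\qquad\sum_{i\in e}\min(v_i,\theta)\geq r\ \text{ for all }e\in\mathcal F_r ,
\end{equation}
where $v_i$ is the current load. For $r=0$, take all nonempty subsets of $U$.

Given $\mathcal F_r$, call a cache of $U$ \emph{rich} if the members of $\mathcal F_r$ containing it have total intensity at least $\delta_r/2$. The members that contain only rich caches have total intensity at least $\delta_r|U|/2$. In the next round they produce a Poisson number of users with mean at least $2\delta_r|U|/k$. By~\eqref{eq:cheb}, at least $\delta_r|U|/k$ such users arrive, except with probability at most $2k/\Delta$.

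Suppose that they do, and that $\Top_s\leq\theta s$ still holds at the end of the round. Since $\theta\leq k$ and $\delta_r|U|/k^2\geq2s$, it follows from~\eqref{eq:cap} that these users occupy at least $\delta_r|U|/k^2$ caches, all of them rich. At least half of those caches have load at most $\theta$, and for each of these, $\min(v_i,\theta)$ increased during the round. Let $\mathcal F_{r+1}$ consist of the members of $\mathcal F_r$ that contain one of them. Each set has at most $h\leq k$ members, so the total intensity of $\mathcal F_{r+1}$ is at least
\[
\frac{\delta_r|U|}{2k^2}\cdot\frac{\delta_r}{2}\cdot\frac1h\geq\delta_{r+1}|U| .
\]
Thus~\eqref{eq:F} holds for $r+1$. It cannot hold for $r=R>h\theta$. The exceptional probabilities sum to at most $2kR/\Delta\leq1/2$, so $\Top_s$ exceeds $\theta s$ with probability at least $1/2$.

\paragraph*{The case where (A2) fails}
For some $r\geq s$ there are $r$ pairs of weight above $kq$, where $q=(s/r)^{1/k}$. Mark each user covered by at least two caches with a uniformly random pair from its coverage set. The numbers of users marked with our $r$ pairs are independent Poisson variables, each with mean at least $kq/h^2$. If $q\geq1/4$, any $s$ of these pairs mark at least $ks/(4h^2)$ users on average, and we are done.

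Let $q<1/4$ and $\theta=\lfloor k/(8h^2)\rfloor\geq1$. Splitting time into $\theta$ equal parts shows that each of the pairs marks at least $\theta$ users with probability at least
\[
(1-\mathrm e^{-q})^\theta\geq(q/2)^\theta\geq q^{k/2}.
\]
The expected number of pairs that do so is at least $rq^{k/2}=sq^{-k/2}\geq s2^k$. By~\eqref{eq:cheb}, there are at least $s$ of them with probability at least $1/2$. The count defining $\Pi_s$ therefore has mean at least $\theta s/2\geq ks/(32h^2)$.

\paragraph*{The case where (A3) fails}
Take a funnel, and use $k$ rounds of length $1/k$. Put $a_0=|A|$ and $a_r=8^{-r}|A|q_1\cdots q_r$. By~\eqref{eq:funnel}, $a_r\geq2^k\max(|B_r|,s)$ for $r\in[k]$.

Suppose that after round $r-1$, at least $a_{r-1}$ caches of $A$ have load at least $r-1$. During round $r$, each such cache $i$ sees a user with $i\in e\subseteq B_r\cup\{i\}$ with probability at least $1-\mathrm e^{-q_r}\geq q_r/2$. These events are independent, because $A$ and $B_r$ are disjoint. Their expected number is at least $4a_r$, so at least $2a_r$ of them occur, except with probability at most $2^{-k}$.

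If $\Top_s\leq ks$ at the end of the round, then by~\eqref{eq:cap} the set $B_r$ holds at most $k\max(|B_r|,s)\leq a_r$ users. At least $a_r$ of these caches must then have received their user, and so have load at least $r$. Since $a_k\geq s$, we conclude that $\Top_s(\bV)\geq ks$ with probability at least $1-k2^{-k}\geq1/2$. This completes the proof.

\subsection{Proofs of Theorems~\ref{th:main}, \ref{th:norms} and~\ref{th:h}}\label{ap:thms}
\paragraph*{From delay to loads}
Let $s'=\lceil1/\gamma\rceil\leq\Lambda$ and $s=\min(s',K)$, so that $\Top_{s'}(\bV)=\Top_s(\bV)$. The coefficient of $l_\lambda$ in~\eqref{eq:TL} is at most $(1-\gamma)^\lambda$. Grouping the indices in blocks of length $s'$ gives
\begin{equation}\label{eq:up}
T(\bL)\leq(1-\gamma)\Top_s(\bV)\sum_{j\geq0}\mathrm e^{-j}\leq2(1-\gamma)\Top_s(\bV).
\end{equation}

For the converse we use a cut-set argument, as in~\cite{man}. Fix any scheme and any association, and let $T$ be the resulting delay. Let $Z$ be the content of the $a$ busiest caches, and let $n=\Top_a(\bV)$ be their number of users. For every set $\mathcal D$ of $n$ files, these users can request the files $W_{\mathcal D}$ and decode them from $Z$ and one broadcast. Hence $T\geq H(W_{\mathcal D}|Z)$, with entropy measured in files. Averaging over $\mathcal D$ and using Han's inequality~\cite{han},
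\[
T\geq\frac nN H(W_{[N]}|Z)\geq(1-a\gamma)\Top_a(\bV).
\]
Choose $a=\max(1,\lfloor1/(2\gamma)\rfloor)$. Then $1-a\gamma\geq(1-\gamma)/2$ and $s'\leq4a$, so $T\geq(1-\gamma)\Top_s(\bV)/8$. Together with~\eqref{eq:up}, this gives, for every law,
\begin{equation}\label{eq:equiv}
\tfrac18(1-\gamma)\Gamma_s\leq\Topt(\gamma)\leq2(1-\gamma)\Gamma_s .
\end{equation}

\paragraph*{The delay bounds}
For every $s$, Propositions~\ref{pr:ach} and~\ref{pr:conv} give
\begin{equation}\label{eq:chain}
\Gamma_s\leq E_{\hat\phi}[\Top_s(\bV)]\leq4160\,s\hat\kappa(s)\leq4160\,s\kappa(s)\leq4160\cdot128h^2(\Gamma_s+\Pi_s).
\end{equation}
With~\eqref{eq:up} and~\eqref{eq:equiv}, this proves~\eqref{eq:h}.

Now suppose that distinct coverage sets share at most one cache. Every two-cache law has this property, with $h=2$. A pair of caches then lies in at most one coverage set. The users counted by $\Pi_s$ are thus confined to at most $hs$ caches, so they number at most $h\Top_s(\bV)$ under any policy. Hence $\Pi_s\leq h\Gamma_s$, and
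\begin{equation}\label{eq:lin}
s\kappa(s)\leq256h^3\,\Gamma_s .
\end{equation}
Equations~\eqref{eq:up}--\eqref{eq:lin} prove~\eqref{eq:main} and its version in Theorem~\ref{th:h}. For $h=2$ they also show that the computable quantity $(1-\gamma)s\hat\kappa(s)$, with $s=\min(\lceil1/\gamma\rceil,K)$, is within a universal factor of $\Topt(\gamma)$.

\paragraph*{General norms}
Keep the same assumption on the law. Let $\phi$ be any online policy and put $\bar{\bL}=E_\phi[\bL]$, so that $\Top_s(\bar{\bL})\geq\Gamma_s$. By Proposition~\ref{pr:ach} and~\eqref{eq:lin}, the load vector under $\hat\phi$ satisfies
\[
\Top_s(\bV)\leq256h^3Y\,\Top_s(\bar{\bL})
\]
for all $s\leq\min(K,\Lambda)$. The same holds for $K<s\leq\Lambda$, since both sums then keep their values at $s=K$. Thus $\bV$ is weakly majorized by $256h^3Y\bar{\bL}$. Monotone symmetric norms respect weak majorization of nonnegative vectors, so $\|\bV\|\leq256h^3Y\|\bar{\bL}\|$. Finally, $E[Y]\leq4160$, and $\|\bar{\bL}\|\leq E_\phi\|\bV\|$ by convexity. This proves~\eqref{eq:norms} and its version in Theorem~\ref{th:h}.

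\subsection{Proof of Corollary~\ref{cor}}\label{ap:cor}
Put $D=K\max_\lambda\lambda\pi_\lambda^2$ and $s=\lceil1/\gamma\rceil$. Then $\pi_i\leq\sqrt{D/(Ki)}$, so every set $U$ has probability $\pi(U)\leq2\sqrt{D|U|/K}$. We show that each integer $k\geq\max(4,16D,\log\log\Lambda)$ is admissible.

For (A1), we have $\sum_{i\in U}\mu(i,U)\leq2K\pi(U)^2\leq8D|U|$, while $(s/|U|)^{2^{-k}}\geq1/2$.

For (A2), any $r$ distinct pairs include one that contains an index of at least $\sqrt r$. Since $w_{ii'}\leq2D/\sqrt{ii'}$, we get $w_{(r)}\leq2Dr^{-1/4}\leq k(s/r)^{1/k}$.

For (A3), suppose that there is a funnel, and put $Q_r=q_1\cdots q_r$ and $Q_0=1$. Some $i\in A$ has $i\geq|A|$, and $|B_r|+1\leq|A|Q_r$ by~\eqref{eq:funnel}. Hence
\[
kq_r\leq\mu(i,B_r)\leq2K\pi_i\,\pi(B_r\cup\{i\})\leq4D\sqrt{Q_r}.
\]
This gives $Q_r\leq Q_{r-1}^2/16$, and so $Q_k\leq2^{-2^k}\leq1/\Lambda$. But~\eqref{eq:funnel} requires $|A|Q_k\geq16^k$, a contradiction.

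Conversely, let $k$ be admissible, and let $\lambda$ attain the maximum defining $D$. Applying (A1) to $U=[\max(\lambda,s)]$ gives $k\lambda s\geq K\pi(U)^2\geq\lambda D$, so $k\geq D/s$. Applying it to $U=[\Lambda]$ and using $K\geq\Lambda$ gives $2^k\log k\geq\log(\Lambda/s)$, so $k=\Omega(\log\log\Lambda)$.

Thus $\kappa(s)=\Theta(D+\log\log\Lambda)$, and Theorem~\ref{th:main} gives~\eqref{eq:prod}. For Zipf intensities, $\lambda\pi_\lambda^2$ is largest at $\lambda=\Lambda$ if $\alpha\leq1/2$, and at $\lambda=1$ otherwise. Evaluating it there and dividing by $T_{min}=\Theta(K/\Lambda)$ yields~\eqref{eq:zipf}.

\subsection{Proof of Theorem~\ref{th:hard}}\label{ap:hard}
We use the following consequence of the main theorem of Guruswami and Lee~\cite{gl}. For every fixed $q\geq2$, given a hypergraph $(\mathcal N,\mathcal E)$ with edges of size at most $h=2q$, it is NP-hard to distinguish between these two cases.
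\begin{itemize}
\item[] (Yes) Some $q$-coloring of $\mathcal N$ gives every edge all $q$ colors.
\item[] (No) Every $q$-coloring of $\mathcal N$ has a monochromatic edge.
\end{itemize}
Set
\[
b=(h+2)^q,\qquad\sigma=2\lceil\log b\rceil+2,\qquad R=q|\mathcal N|,\qquad\omega=8qh\sigma R^2|\mathcal E| .
\]
Replace each vertex by a class of $n=\omega^b$ caches, and let $K=n/\omega$. A user picks a uniform edge, and is covered by one independent uniform cache from each class of that edge. For fixed $q$ this instance has polynomial size, and $\Lambda$ is even.

We show that $\Gamma_1=O(\log q)$ in the Yes case and $\Gamma_1\geq q/2$ in the No case. By~\eqref{eq:equiv}, $\Gamma_1/16\leq\Topt(1/2)\leq2\Gamma_1$, so taking $q$ large proves the theorem.

\paragraph*{The Yes case}
We use V\"ocking's asymmetric rule~\cite{vocking}. For each edge, fix one vertex of each color. This gives each user one candidate cache of each color. For each $j\in[\sigma]$, every cache of color $j\bmod q$ has one slot of index $j$. A user takes the free slot of least index among its candidates.

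Let $F_1=F_2=1,F_3,\dots$ be the Fibonacci numbers, and put $\varphi_j=\omega^{-F_j}$. At most $K=n\varphi_1=n\varphi_2$ slots of index $1$ or $2$ are ever occupied. Let $3\leq j\leq\sigma+1$. While at most $n\varphi_{j-1}$ and $n\varphi_{j-2}$ slots of indices $j-1$ and $j-2$ are occupied, a new user finds its slots of both indices occupied with probability at most $\varphi_{j-1}\varphi_{j-2}=\varphi_j$. This is because the two slots lie in independent uniform caches of different classes. By Markov's inequality, more than $n\varphi_j$ users have this experience with probability at most $K/n=1/\omega$.

By induction on $j$, with probability at least $1-\sigma/\omega\geq1/2$, at most $n\varphi_j$ users get past index $j-1$, for all these $j$. Since $F_{\sigma+1}>b$, we have $n\varphi_{\sigma+1}<1$, so in this event every user finds a slot.

If a user finds no slot, attach it arbitrarily and declare all slots free again. The expected number of runs is at most $2$, and each run adds at most $\lceil\sigma/q\rceil+1=O(\log q)$ to any load.

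\paragraph*{The No case}
Define $\alpha_0=0$ and $\alpha_{\ell+1}=h\alpha_\ell+2$, so that $\alpha_q\leq b$. The \emph{level} of a class is the largest $\ell$ such that at least $n\omega^{-\alpha_\ell}$ of its caches have load at least $\ell$. Levels never decrease. Split the users into $R$ equal rounds.

Suppose that all loads are below $q$ at the start of a round. The levels then form a $q$-coloring, so all classes of some edge have the same level $\ell$. Consider the users of the round who pick this edge and whose caches all had load at least $\ell$ at the start of the round. Their expected number is at least
\[
\frac{K\,\omega^{-h\alpha_\ell}}{R|\mathcal E|}\geq8qhR\,n\omega^{-\alpha_{\ell+1}}\geq8R .
\]
By~\eqref{eq:cheb}, at least half the expected number arrive, except with probability at most $1/(2R)$. If all loads stay below $q$, these users raise at least $hn\omega^{-\alpha_{\ell+1}}$ distinct caches to load $\ell+1$ or more. Some class of the edge then reaches a higher level.

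While all loads are below $q$, the levels sum to at most $(q-1)|\mathcal N|<R$, so they cannot increase in all $R$ rounds. Under any online policy, some load therefore reaches $q$ with probability at least $1/2$. This completes the proof.

\end{document}
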